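\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Optimal Cost of Qudit Classical Shadow Tomography with Entrywise Access to the Observable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of $\tr(\rho O)$ to error $\epsilon$ from copies of an unknown $d$-dimensional state $\rho$, when the observable $O$ is available only through its matrix entries. Let $\kappa=\tr(O^2)/\epsilon^2$. Wang's dense dual basis shadows have constant post-processing per measurement and worst-case cost $O(d\kappa)$. We reduce this cost to $O(\kappa+\sqrt{d\kappa})$ for every state and every dimension. Each snapshot takes $O(\log d)$ gates and reads one entry of $O$. We prove that the total number of copies and entries is optimal up to a constant factor when $\kappa\gtrsim\log d$, and up to a factor $O(\sqrt{\log d})$ when $\kappa$ is at least a constant. The lower bound allows collective measurements and adaptive access to the entries. A second protocol determines the whole trade-off for $\kappa=\mathrm{poly}(\log d)$: with $N$ copies, $\kappa\lesssim N\le d$, it is necessary and sufficient to read $\widetilde\Theta(d/N)$ entries.
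\end{abstract}

\maketitle

\textit{Introduction---}A classical shadow is a measurement record from which expectation values of a quantum state can be predicted later~\cite{HKP}. Its cost has two parts: the number $N$ of copies that are measured, and the classical work spent on a prediction. If the observable is an unstructured array in the computational basis, this work is at least the number $Q$ of entries that are read.

Throughout, $\rho$ is an arbitrary state on $\mathbb C^d$ with $d\ge2$, and $O$ is Hermitian with $\tr(O^2)\le B$. We set
\begin{equation}
 \kappa=B/\epsilon^2\ge1 .
\end{equation}
A protocol \emph{succeeds} if, for every such pair, its output is within $\epsilon$ of $\tr(\rho O)$ with probability at least $2/3$. As in Ref.~\cite{Wang}, observables with $B=\mathrm{poly}(\log d)$ are called bounded-norm (BN). Tildes on asymptotic symbols hide powers of $\log d$.

Shadow tomography with random Clifford measurements (Clifford-ST) uses $O(\kappa)$ copies, but its dense snapshots involve $d^2$ entries~\cite{HKP}. Wang's dense dual basis shadow tomography (DDB-ST) measures superpositions of two levels, so a snapshot is processed in constant time~\cite{Wang}. Its performance guarantee (Theorem~2 there) bounds the variance by $2\tr(O^2)$ on average over Haar-random states and by $2d\tr(O^2)$ in the worst case. The worst-case cost is therefore $O(d\kappa)$. Lowering it is raised in Ref.~\cite{Wang} as an open direction.

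Related methods use additional structure or stronger access. Extended Bell measurements~\cite{Kondo}, selective GHZ shadows~\cite{Faross} and biased shadows from mutually unbiased bases~\cite{Zhang} exploit structure in $O$. Kohda \emph{et al.}~\cite{Kohda} sample the computational basis before measuring interference terms, which is efficient for states concentrated on few levels. Huang, Preskill and Soleimanifar~\cite{HPS} certify almost all target states using amplitude queries. Honjani and Heidari~\cite{Honjani} obtain time nearly linear in $d$ from a circuit that measures $O$. Vairogs and Yan~\cite{Vairogs} estimate fidelities with $O(\sqrt d)$ uses of a circuit that prepares the target. An array of entries supplies neither circuit. For arbitrary states and entrywise access, we know of no earlier worst-case cost sublinear in $d$, and of no matching lower bound.

Here we improve Wang's worst-case guarantee quadratically in $d$, keep the constant post-processing, and show that no protocol can lower the exponent further. We also determine how copies can be exchanged for entries. Table~\ref{tab} summarizes the results. Our protocols measure one copy at a time and choose their measurements without knowing $O$.

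\begin{table}[t]
\caption{Worst-case resources, up to constant factors. The lower bound is shown for $\kappa\gtrsim\log d$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lcc}
Method & Copies $N$ & Entries $Q$\\ \hline
Clifford-ST~\cite{HKP} & $\kappa$ & $d^2$\\
DDB-ST~\cite{Wang} & $d\kappa$ & $d\kappa$\\
Theorem~\ref{thm:main} & $\kappa+\sqrt{d\kappa}$ & $\kappa+\sqrt{d\kappa}$\\
Theorem~\ref{thm:trade} & any $m\ge\kappa$ & $\kappa^3(1+d/m)$\\ \hline
Theorem~\ref{thm:lower} & \multicolumn{2}{c}{$N\gtrsim\kappa$ and $N(Q+\kappa)\gtrsim d\kappa$}
\end{tabular}
\end{ruledtabular}
\end{table}

\textit{Limitations of DDB-ST---}A fixed two-level measurement rarely probes the pair of levels on which a state happens to be concentrated. Changing the sampling probabilities or the estimator does not remove this problem.

\begin{property}\label{prop:fixed}
Suppose that the single-copy measurements are chosen in advance, possibly at random, independently of $O$, and that each POVM element is supported on at most two levels. If $\kappa>2$, success requires $N\ge(d-1)/3$.
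\end{property}

One round of adaptivity is enough to overcome this bound. All proofs are given in the appendices.

\textit{Snapshots with weighted dense dual basis states---}Let $q$ be a strictly positive probability vector on the $d$ levels. For $j<k$ and $z\in\{\pm1,\pm i\}$, define
\begin{equation}\label{eq:povm}
\begin{gathered}
 \ket{w_{jk}^z}=\sqrt{q_k}\,\ket j+z\sqrt{q_j}\,\ket k,\\
 E_{jk}^z=\tfrac14\ket{w_{jk}^z}\bra{w_{jk}^z},\qquad E_j=q_j\ket j\bra j .
\end{gathered}
\end{equation}
For uniform $q$ these operators form the POVM of DDB-ST. To the two kinds of outcome we assign the snapshots
\begin{equation}\label{eq:snap}
 \tilde\rho=\frac{\bar z\ket j\bra k+z\ket k\bra j}{\sqrt{q_jq_k}},
 \qquad \tilde\rho=\frac{\ket j\bra j}{q_j},
\end{equation}
respectively. In both cases $\tr(\tilde\rho O)$ is computed from one entry of $O$ in $O(1)$ arithmetic operations. Write $p_j=\rho_{jj}$ for the populations and $r_j=p_j/q_j$.

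\begin{theorem}[Reconstruction and variance]\label{thm:rec}
The operators~\eqref{eq:povm} form a POVM, $\E\tilde\rho=\rho$, and
\begin{equation}\label{eq:second}
 \E\big[\tr(\tilde\rho O)^2\big]\le2\sum_j r_j\,(O^2)_{jj}.
\end{equation}
\end{theorem}

Uniform weights recover Wang's two variance bounds, while $q=p$ would remove the dimension entirely. Learning $p$ is too expensive, but we only need to avoid underestimating it badly. We measure $m$ \emph{pilot} copies in the computational basis, let $n_j$ count the outcome $j$, and set
\begin{equation}\label{eq:q}
 q_j=\frac1{2d}+\frac{n_j}{2m}.
\end{equation}
This step adapts the flattening technique of Diakonikolas and Kane from distribution testing~\cite{DK}.

\begin{lemma}\label{lem:pilot}
For every $j$, $\ \E r_j\le4+2dp_je^{-mp_j}\le4+d/m$.
\end{lemma}

\begin{theorem}[Performance guarantee]\label{thm:main}
Take $T$ snapshots with the weights~\eqref{eq:q}, and let $\hat o$ be the average of $\tr(\tilde\rho O)$. For every $\rho$ and $O$, the estimator $\hat o$ is unbiased and
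\begin{align}
 T\Var\hat o&\le\Big(8+4d\max_jp_je^{-mp_j}\Big)\tr(O^2)\label{eq:inst}\\
 &\le\big(8+2d/m\big)\tr(O^2).\label{eq:worst}
\end{align}
In particular, $m=T=\lceil64\kappa+4\sqrt{d\kappa}\rceil$ gives error at most $\epsilon$ with probability at least $3/4$, using $2T$ copies and $T$ entries. The average of $T\Var\hat o$ over Haar-random states is at most $4\tr(O^2)$.
\end{theorem}

The trace of $O$ is not needed. If it is known, one can apply the theorem to the traceless part of $O$. The median of $O(\log(L/\delta))$ independent runs predicts $L$ observables with total failure probability $\delta$. A snapshot is specified by $(j,k,z,n_j,n_k)$ and occupies $O(\log(dm))$ bits.

The saving also holds for the gate count, even though the measurement depends on all $m$ pilot outcomes.

\begin{property}\label{prop:circuit}
Encode the $d$ levels in $n=\lceil\log_2d\rceil$ qubits. After $O(mn)$ classical operations on the pilot record, each measurement~\eqref{eq:povm} with weights~\eqref{eq:q} can be performed with one reusable ancilla qubit, $O(n)$ one- and two-qubit gates, mid-circuit measurements, and $O(n)$ classical feed-forward operations.
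\end{property}

\textit{Trading copies for entries---}With fewer than $\sqrt{d\kappa}$ copies, we let each measurement retain $K$ levels instead of two and apply Clifford-ST to those levels. Evaluating the resulting snapshot exactly would take $K^2$ entries. We avoid this by using further computational-basis outcomes to select a few relevant columns of $O$.

\begin{theorem}[Trade-off]\label{thm:trade}
For every integer $m\ge\kappa$ there is a single-copy protocol, with measurements independent of $O$, that uses $O(m)$ copies and has error at most $\epsilon$ with probability at least $3/4$. Its post-processing reads $O(\kappa^3(1+d/m))$ entries of $O$ and takes $O(\kappa^4(1+d/m))$ arithmetic operations.
\end{theorem}

This theorem bounds copies and post-processing. We make no claim about the gate count of its measurement.

\textit{Lower bound---}We now allow arbitrary quantum operations on all $N$ copies together, with unlimited memory. They may be interleaved with at most $Q$ queries. A query names a classical pair $(j,k)$, which may depend on all earlier outcomes and answers, and returns $O_{jk}$. The protocol knows $d$, $B$, $\epsilon$ and $\tr O$.

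\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, every successful protocol satisfies $N\ge\kappa/36$ and
\begin{equation}\label{eq:lower}
 N(Q+\kappa)\ge c\,d\kappa\min\Big\{1,\frac{\kappa}{\ln d}\Big\}.
\end{equation}
This holds even if $\rho$ is pure and $O$ is real, traceless and of rank two.
\end{theorem}

The hard observables couple one reference level to a hidden set of levels, with hidden signs. The obvious attack is to measure the state, find an occupied level, and query the corresponding entry. We choose the amplitudes so that this reveals almost nothing about the sign of $\tr(\rho O)$, and then bound the information gained by an arbitrary query. Random hidden sets were used for lower bounds on copies and queries by Aaronson \emph{et al.}~\cite{AKKT}. Our construction also draws on Poissonization and moment matching from classical statistics~\cite{VV,WY}.

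\textit{Complexity comparison---}The first part of Theorem~\ref{thm:lower} gives $37(N+Q)\ge N+Q+\kappa\ge2\sqrt{N(Q+\kappa)}$. Together with Theorem~\ref{thm:main}, this shows that the optimal total cost is
\begin{equation}
 N+Q=\Theta\Big(\frac{B}{\epsilon^2}+\frac{\sqrt{dB}}{\epsilon}\Big)
\end{equation}
whenever $\kappa\ge\max\{\kappa_0,\ln d\}$. For $\kappa_0\le\kappa<\ln d$, the upper and lower bounds differ by a factor $O(\sqrt{\ln(d)/\kappa})$.

For BN observables at inverse polylogarithmic accuracy, the worst-case cost thus falls from $\widetilde O(d)$ to $\widetilde\Theta(\sqrt d)$. In the same regime, Theorems~\ref{thm:trade} and~\ref{thm:lower} give the optimal trade-off
\begin{equation}
 NQ=\widetilde\Theta(d),\qquad \kappa\lesssim N\le d .
\end{equation}
The corresponding product is $\widetilde O(d^2)$ for both Clifford-ST and DDB-ST. Wang argued that one particular combination of those two methods cannot achieve polylogarithmic cost on all states~\cite{Wang}. Theorem~\ref{thm:lower} rules out every method in this access model.

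\textit{Exponential speedup examples---}By Eq.~\eqref{eq:inst}, the cost remains polylogarithmic on the approximately DDB-average states of Ref.~\cite{Wang}, since these have $\max_jp_j=\widetilde O(1/d)$. It is also polylogarithmic if, in addition to such small populations, the state has populations of size at least $1/\mathrm{poly}(\log d)$. A different choice of weights covers stabilizer states.

\begin{corollary}\label{cor}
Suppose that the populations of an unknown $n$-qubit state are uniform on an unknown affine subspace of $\mathbb F_2^n$. Then $O(n+\kappa)$ copies, $O(\kappa)$ entries and $\kappa\,\mathrm{poly}(n)$ time suffice for error $\epsilon$.
\end{corollary}

This includes every stabilizer state, also after an arbitrary diagonal unitary or dephasing. Theorem~3 of Ref.~\cite{Wang} treats known stabilizer states and has an additional error term.

\textit{Conclusion and discussion---}One round of computational-basis sampling gives two-level shadows the best possible worst-case dependence on the dimension, up to at most a factor $O(\sqrt{\log d})$. Two quantitative gaps remain. One is that factor, which is present only for $\kappa<\ln d$. The other is the power of $\kappa$ in the trade-off when $N<\sqrt{d\kappa}$. Our lower bound concerns classical queries and counts entries read during any preprocessing of $O$. It does not apply to queries in superposition, or to an observable supplied with a sampling data structure.

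\clearpage
\onecolumngrid
\appendix

\section{Proof of Property 1: fixed two-level measurements}

Consider the two states $(\ket j\pm\ket k)/\sqrt2$. Under a POVM $\{E\}$, their outcome distributions have total variation distance at most $\sum_E|E_{jk}|$. A positive operator supported on two levels satisfies $\sum_{j<k}|E_{jk}|\le\tr(E)/2$. Averaged over pairs $j<k$, the distance is therefore at most $(d/2)/\binom d2=1/(d-1)$.

The distance is subadditive over independent measurements, and the bound survives averaging over their random choice. So for some pair the complete records have distance at most $N/(d-1)$. The observable $\sqrt{B/2}\,(\ket j\bra k+\ket k\bra j)$ has expectations $\pm\sqrt{B/2}$ in the two states, and $\sqrt{B/2}>\epsilon$. A successful protocol distinguishes them with probability $2/3$, which requires distance at least $1/3$. \qed

\section{Proof of Theorem 1: reconstruction and variance}

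We have $\sum_zE_{jk}^z=q_k\ket j\bra j+q_j\ket k\bra k$. The pairs containing $j$ contribute $1-q_j$ to the coefficient of $\ket j\bra j$, and $E_j$ contributes $q_j$. Hence the operators sum to $I$. The outcome probabilities are
\begin{equation}\label{eq:prob}
 \Pr(j)=q_jp_j,\qquad
 \Pr(j,k,z)=\tfrac14\Big[q_kp_j+q_jp_k+\sqrt{q_jq_k}\,(z\rho_{jk}+\bar z\rho_{kj})\Big].
\end{equation}
Since $\sum_zz^\ell=0$ for $1\le|\ell|\le3$, we get $\sum_z\Pr(j,k,z)\,\bar z/\sqrt{q_jq_k}=\rho_{jk}$. Also $\Pr(j)/q_j=\rho_{jj}$. Thus $\E\tilde\rho=\rho$.

For the outcome $(j,k,z)$,
\[
 \tr(\tilde\rho O)^2=\frac{2|O_{jk}|^2+z^2O_{jk}^2+\bar z^2O_{kj}^2}{q_jq_k}.
\]
Multiply by~\eqref{eq:prob} and sum over $z$. Only the terms independent of $z$ survive, so
\[
 \E\big[\tr(\tilde\rho O)^2\big]=\sum_jr_jO_{jj}^2+2\sum_{j<k}(r_j+r_k)|O_{jk}|^2
 \le2\sum_jr_j\sum_k|O_{jk}|^2 .
\]
This is Eq.~\eqref{eq:second}. \qed

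\section{Proof of Theorem 2: performance guarantee}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Assume $p_j>0$. The event $n_j=0$ has probability at most $e^{-mp_j}$, and on it $r_j=2dp_j$. If $n_j\ge1$, then $q_j\ge(n_j+1)/(4m)$. The count $n_j$ is binomial, so
\[
 \E\frac1{n_j+1}=\frac{1-(1-p_j)^{m+1}}{(m+1)p_j}\le\frac1{mp_j}.
\]
The event $n_j\ge1$ thus contributes at most $4$ to $\E r_j$. The last inequality of the lemma follows from $xe^{-x}\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the pilot record, the snapshots are independent and unbiased. The conditional mean of $\hat o$ therefore does not fluctuate, and Theorem~\ref{thm:rec} gives
\[
 T\Var\hat o\le2\sum_j(\E r_j)(O^2)_{jj}.
\]
Lemma~\ref{lem:pilot} yields Eqs.~\eqref{eq:inst} and~\eqref{eq:worst}. For the stated $m=T$ we have $\Var\hat o\le B(8/T+2d/T^2)\le\epsilon^2/4$, and Chebyshev's inequality applies. Finally, $r_j\le2dp_j$ for every pilot record, and $p_j$ has Haar average $1/d$. This proves the average bound.
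\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $n+5$ computational-basis samples. Their differences from the first sample are $n+4$ independent uniform vectors in the direction space of the affine subspace. By a union bound over hyperplanes, they fail to span it with probability at most $2^n2^{-(n+4)}=1/16$.

Let $q$ be the equal mixture of the uniform distribution on $\mathbb F_2^n$ and the uniform distribution on the affine hull of the samples. If the hull is correct, then $r_j\le2$ for all $j$. By Theorem~\ref{thm:rec}, $\lceil32\kappa\rceil$ snapshots then give error at most $\epsilon$ except with probability $1/8$. The weights $q_j$, and the prefix weights used by the circuit below, are computed by Gaussian elimination.
\end{proof}

\section{Proof of Property 2: the measurement circuit}

The measurement compares the system with the reference state $\sum_k\sqrt{q_k}\ket k$. It learns the unordered pair of occupied levels but not which register holds which level. This resembles the use of a reference photon in interferometry~\cite{GJC}. We generate the reference one bit at a time, as in Grover and Rudolph~\cite{GR}, and measure each bit at once. Only two prefixes are then relevant at any step.

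Extend $q$ by zero to all $n$-bit strings. For a prefix $x$, let $q(x)$ be the total weight of its extensions, and set
\[
 \ket{a_x}=\sum_{b\in\{0,1\}}\sqrt{q(xb)/q(x)}\,\ket b .
\]
Store the pilot outcomes in a binary tree with a count at each node. This takes $O(mn)$ operations. The weights $q(x)$ along a path can then be updated in $O(1)$ operations per step.

We process the system qubits from the most significant one. The Kraus operator accumulated on the processed qubits always has one of the forms
\[
 \text{(i)}\ \ \sqrt{q(x)}\,\bra x,\qquad\qquad
 \text{(ii)}\ \ \sqrt{q(x_1)}\,\ket0\bra{x_0}+\sqrt{q(x_0)}\,\ket1\bra{x_1},\quad x_0<x_1,
\]
where the prefixes are known classically. We call the output qubit in (ii) the pivot. We start in form (i) with the empty prefix.

In form (i), prepare the ancilla in $\ket{a_x}$, apply a CNOT from the next system qubit to the ancilla, and measure the ancilla. If the result is $0$, also measure the system qubit. Its result $b$ gives form (i) with prefix $xb$. If the result is $1$, the system qubit has undergone $\sum_b\sqrt{q(x\bar b)/q(x)}\,\ket b\bra b$, where $\bar b=1-b$. It becomes the pivot, and we have form (ii) with $x_0=x0$ and $x_1=x1$.

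In form (ii), prepare the ancilla in $\ket{a_{x_{1-c}}}$, controlled on the pivot value $c$. Swap the ancilla with the next system qubit, controlled on $c=1$. Measure the system qubit and the ancilla, with results $b_0$ and $b_1$. In branch $c$ the original system bit was $b_c$, and the amplitude is multiplied by $\sqrt{q(x_{1-c}b_{1-c})/q(x_{1-c})}$. We obtain form (ii) with prefixes $x_0b_0$ and $x_1b_1$.

Prefixes of zero weight occur with probability zero, because the input is supported on the $d$ encoded levels. After $n$ steps, form (i) realizes $E_j$. In form (ii), measure the pivot in the $X$ or $Y$ basis, chosen uniformly. The POVM elements on the pivot are $\frac14(\ket0+z\ket1)(\bra0+\bar z\bra1)$, and they pull back to $E_{jk}^z$. Each step uses a constant number of gates. \qed

\section{Proof of Theorem 3: trading copies for entries}

We use the following result of Huang, Kueng and Preskill~\cite{HKP}. Let $K$ be a power of two. Measure a state $\sigma$ on $\mathbb C^K$ in a uniformly random Clifford basis, with outcome vector $\ket\varphi$. For Hermitian $H$, the variable
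\begin{equation}\label{eq:hkp}
 (K+1)\bra\varphi H\ket\varphi-\tr H
\end{equation}
has mean $\tr(\sigma H)$ and variance at most $3\|H\|_F^2$. Its second moment is therefore at most $4\|H\|_F^2$. Here $\|\cdot\|_F$ is the Frobenius norm. The row and column sampling below follows ideas from randomized linear algebra~\cite{FKV,DKM}.

\subsection{Measurement}

Set $t=\lceil256\kappa\rceil$, and let $K$ be the least power of two with $K\ge t(4+d/m)$. Obtain $q$ from $m$ pilot copies. By Lemma~\ref{lem:pilot},
\begin{equation}\label{eq:rK}
 \E r_j/K\le1/t\qquad\text{for all }j.
\end{equation}
Measure $t$ further copies in the computational basis, with outcomes $k_1,\dots,k_t$.

For a tuple $\mathbf j=(j_1,\dots,j_K)$ of levels, with repetitions allowed, define
\[
 \Lambda=\Lambda_{\mathbf j}=\sum_{a=1}^K\frac{\ket a\bra{j_a}}{\sqrt{Kq_{j_a}}}:\ \mathbb C^d\to\mathbb C^K .
\]
Write $\E_q$ for the average over independent $j_1,\dots,j_K$ with law $q$. Since $\E_q\Lambda^\dagger\Lambda=I$, the Kraus operators $\sqrt{q_{j_1}\cdots q_{j_K}}\,\Lambda_{\mathbf j}$ define a measurement with a $K$-dimensional output system. Its outcome $\mathbf j$ has probability $q_{j_1}\cdots q_{j_K}\tr(\Lambda\rho\Lambda^\dagger)$.

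Apply this measurement to $t$ more copies, and measure each output in a random Clifford basis. For each of these shots, record $\mathbf j$, the weights $q_{j_a}$, and the vector $\ket\varphi$. The total number of copies is $m+2t=O(m)$.

\subsection{Post-processing}

The diagonal part of $O$ is estimated by $t^{-1}\sum_iO_{k_ik_i}$, with mean squared error at most $B/t$. From now on we replace $O$ by its off-diagonal part, which still satisfies $\|O\|_F^2\le B$.

For one shot, let $A=\Lambda O\Lambda^\dagger$. Let $P$ be the orthogonal projector onto the span of $\Lambda O\ket{k_1},\dots,\Lambda O\ket{k_t}$, so that $\tr P\le t$. If $P=0$, put $\tilde A=0$. Otherwise draw $a_1,\dots,a_t$ independently with probabilities $\pi_a=P_{aa}/\tr P$, and put
\[
 \tilde A=\frac1t\sum_{i=1}^t\frac{P\ket{a_i}\bra{a_i}A}{\pi_{a_i}} .
\]
Since $P\ket a=0$ whenever $\pi_a=0$, averaging over these draws gives
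\begin{equation}\label{eq:sketch}
 \E\tilde A=PA,\qquad
 \E\|\tilde A\|_F^2\le\|PA\|_F^2+\frac1t\sum_{a:\pi_a>0}\frac{P_{aa}\|\bra aA\|^2}{\pi_a}\le2\|A\|_F^2 .
\end{equation}
Let $X$ be the variable~\eqref{eq:hkp} for $H=(\tilde A+\tilde A^\dagger)/2$. The estimate of the off-diagonal part is $\frac K{K-1}\bar X$, where $\bar X$ is the average over the $t$ shots.

A shot reads $tK$ entries for the columns and $tK$ entries for the sampled rows of $A$. Gram--Schmidt orthogonalization and the evaluation of $X$ take $O(t^2K)$ arithmetic operations, without forming any $K\times K$ matrix. The totals are $O(t^2K)$ entries and $O(t^3K)$ operations. Since $K=O(\kappa(1+d/m))$, these are the stated costs.

\subsection{Second moment}

Let $\mathcal F$ denote the pilot record together with $k_1,\dots,k_t$. Given $\mathcal F$, the shots are independent and identically distributed. We have $\tr(\Lambda\rho\Lambda^\dagger)=K^{-1}\sum_ar_{j_a}$ and $\E_qr_{j_a}=1$, and the diagonal of $A$ vanishes. Equations~\eqref{eq:hkp} and~\eqref{eq:sketch} give
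\[
 \E[X^2|\mathcal F]\le8\,\E_q\big[\tr(\Lambda\rho\Lambda^\dagger)\|A\|_F^2\big]
 =8\,\frac{K-1}K\sum_{j,k}|O_{jk}|^2\,\frac{K-2+r_j+r_k}{K}.
\]
By~\eqref{eq:rK}, $\E X^2\le24B$.

\subsection{Bias}

The same two equations give $\E[X|\mathcal F]=\E_q\operatorname{Re}\tr(\Lambda\rho\Lambda^\dagger PA)$. Expanding over the pairs of distinct positions in $\mathbf j$ gives $\E_q\tr(\Lambda\rho\Lambda^\dagger A)=\frac{K-1}K\tr(\rho O)$. With $\Psi=\sqrt\rho$, the conditional bias is therefore
\[
 \Delta:=\frac{K-1}K\tr(\rho O)-\E[X|\mathcal F]
 =\E_q\operatorname{Re}\tr\big[(\Lambda\Psi)^\dagger(I-P)A\Lambda\Psi\big].
\]
The projector $I-P$ annihilates every $\Lambda O\ket{k_i}$. We may therefore replace $A\Lambda\Psi$ in this expression by
\[
 \Xi=A\Lambda\Psi-\frac{K-1}{Kt}\sum_{i=1}^t\frac{\Lambda O\ket{k_i}\bra{k_i}\Psi}{p_{k_i}} .
\]
Since $\E_q\|\Lambda\Psi\|_F^2=1$, the Cauchy--Schwarz inequality gives $\Delta^2\le\E_q\|\Xi\|_F^2$.

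Fix $q$ and a position $a$, and condition on $j_a=j$. Row $a$ of $\Xi$ is $(Kq_j)^{-1/2}$ times
\[
 \sum_{b\ne a}\frac{O_{jj_b}\bra{j_b}\Psi}{Kq_{j_b}}
 -\frac{K-1}{Kt}\sum_{i=1}^t\frac{O_{jk_i}\bra{k_i}\Psi}{p_{k_i}} .
\]
Average over independent $j_b\sim q$ and $k_i\sim p$. Both terms have mean $\frac{K-1}K\bra jO\Psi$, and all summands are independent. Using $\|\bra k\Psi\|^2=p_k$, the expected squared norm of the difference is at most $\sum_k|O_{jk}|^2(r_k/K+1/t)$. Now average over $j\sim q$, sum over $a$, and average over the pilot record. By~\eqref{eq:rK},
\[
 \E\Delta^2\le\sum_{j,k}|O_{jk}|^2\Big(\frac{\E r_k}K+\frac1t\Big)\le\frac{2B}t .
\]

As $K\ge4$, the off-diagonal estimate has mean squared error at most $\frac{16}9(24+2)B/t\le49B/t$. Adding the diagonal estimate gives root mean squared error at most $8\sqrt{B/t}\le\epsilon/2$. Markov's inequality for the squared error completes the proof. \qed

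\section{Proof of Theorem 4: the lower bound}

We first prove a query bound for independent qubits. We then construct mixtures of coherent states that reduce to these qubits, and finally convert the coherent states into copies of a hard state.

\subsection{A query bound for qubits}

\begin{lemma}\label{lem:qubit}
Let $u_0,u_1>0$ and $u\ge0$ satisfy $u_0+u_1\le1$, $u_1\le1/2$ and $\chi:=u^2/u_1\le u_0$. Consider independent sites, each consisting of a classical symbol $v\in\{0,\pm1\}$ and a qubit. Under the hypothesis $h\in\{\pm1\}$, the unnormalized qubit state accompanying the symbol $v$ is
\[
 (1-u_0-u_1)\ket0\bra0\quad(v=0),\qquad\qquad
 \frac12\begin{pmatrix}u_0&hvu\\hvu&u_1\end{pmatrix}\quad(v=\pm1).
\]
Suppose an algorithm holds all the qubits and adaptively queries at most $Q$ symbols. Then its output distributions under the two hypotheses have total variation distance at most $\sqrt{8Q\chi}$.
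\end{lemma}

\begin{proof}
We purify the oracle, in the spirit of Ref.~\cite{Zhandry}, and track an inner product, as in the adversary method~\cite{Ambainis}. At each site, start from $\sqrt{1-u_1}\ket0\ket0+\sqrt{u_1}\ket1\ket1$. The algorithm holds the first qubit and the oracle holds the second. Define maps $W_h$ from the oracle's qubit to a symbol register and an environment qubit by
\begin{align*}
 \sqrt{1-u_1}\;W_h\ket0&=\sqrt{1-u_0-u_1}\,\ket{v=0}\ket0
 +\frac1{\sqrt2}\sum_{v=\pm1}\ket v\Big(\sqrt{u_0-\chi}\,\ket0+h\sqrt\chi\,\ket1\Big),\\
 W_h\ket1&=\frac1{\sqrt2}\sum_{v=\pm1}v\,\ket v\ket1 .
\end{align*}
These maps are isometries, since $\sum_{v=\pm1}v=0$. Applying $W_h$, measuring the symbol and discarding the environment produces exactly the state in the lemma. Moreover,
\[
 W_+^\dagger W_-=\operatorname{diag}\Big(1-\frac{2\chi}{1-u_1},\,1\Big),
 \qquad\text{so}\qquad\|W_+^\dagger W_--I\|\le4\chi .
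\]

We may assume that no symbol is queried twice. The oracle's qubit at a site is untouched until that site is queried, so $W_h$ can be postponed until then. A query is thus implemented in three steps: swap the indicated oracle qubit into a fresh register, apply $W_h$ to that register, and measure and return the symbol. Pad the algorithm to exactly $Q$ queries by applying $W_h$ to blank qubits.

Now purify all measurements and random choices. The whole experiment becomes a circuit with $Q$ applications of $W_h$, in which the initial state and all other isometries are independent of $h$. Those other isometries preserve the inner product between the two runs. Each application of $W_h$ changes it by at most $4\chi$. The final inner product has modulus at least $1-4Q\chi$, so the final states have trace distance at most $\sqrt{8Q\chi}$.
\end{proof}

\subsection{Mixtures of coherent states}

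For $\alpha\in\mathbb C$, write $|\alpha)=e^{-|\alpha|^2/2}\sum_{l\ge0}\alpha^l\ket l/\sqrt{l!}$ for the coherent state of one bosonic mode. Let $J=\ket0\bra1+\ket1\bra0$. The next lemma gives a random amplitude whose overall sign affects essentially only the coherence between $\ket0$ and $\ket1$.

\begin{lemma}\label{lem:coh}
Let $0<\beta\le1/8$, $4\beta^2\le\lambda\le1$ and $\mu=3\beta/10$. There is a complex random variable $a$ with $\E a=\mu$ and $\E|a|^2\le1.1\lambda$ such that
\[
 \sigma_\pm:=\E\,|{\pm a})({\pm a}|=\Gamma+S_\pm\pm R,\qquad
 S_\pm=\tfrac16\ket0\bra0+\tfrac\lambda6\ket1\bra1\pm\mu J .
\]
Here $\Gamma\succeq0$, $S_\pm\succeq0$, $\tr R=0$, and the trace norm of $R$ satisfies $\|R\|_1\le e^{-1/(32\beta^2)}$.
\end{lemma}

\begin{proof}
Let $G(x)=\big(\sin(x/4)/(x/4)\big)^2$. Its Fourier transform is $\int G(x)e^{i\xi x}dx=4\pi\max\{1-2|\xi|,0\}$. Combine this with
\[
 \frac{1-\cos x}{x^2}=\frac12\int_{-1}^1(1-|\xi|)e^{i\xi x}d\xi,\qquad
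 \frac{\sin\ell x}x=\frac12\int_{-\ell}^\ell e^{i\xi x}d\xi
\]
to obtain
\[
 \int\frac{1-\cos x}{x^2}\,G\,dx=\frac{5\pi}6,\qquad
 \int\frac{\sin\ell x}x\,G\,dx=\pi\quad(\ell=1,2),\qquad
 \int(1-\cos x)\,G\,dx=4\pi .
\]
Consequently
\[
 f(x)=\frac6{5\pi}(1+\sin x)\frac{1-\cos x}{x^2}\,G(x)
\]
is a probability density. Its even part $f_e$ is nonnegative, and its odd part is
\[
 f_o(x)=\frac6{5\pi}\,\frac{\sin x-\frac12\sin2x}{x^2}\,G(x).
\]
The mean of $f$ is $3/5$ and its second moment is $24/5$.

With probability $1/2$, let $a=\beta x$ with $x\sim f$. Otherwise let $a$ be uniform on the circle $|a|=\sqrt\lambda$. Then $\E a=\mu$ and $\E|a|^2=\lambda/2+12\beta^2/5\le1.1\lambda$.

Define the entire functions, with values in the trace-class operators,
\[
 C(z)=e^{-z^2}\sum_{k,l\ge0}\frac{z^{k+l}}{\sqrt{k!\,l!}}\ket k\bra l,\qquad
 F(z)=\frac{C(z)-\ket0\bra0-zJ}{z^2}.
\]
For real $z$ we have $C(z)=|z)(z|$. In general $C(z)$ has rank one and $\|C(z)\|_1=|e^{-z^2}|e^{|z|^2}=e^{2(\operatorname{Im}z)^2}$. Hence $\|F(z)\|_1\le4e^{2(\operatorname{Im}z)^2}$ for $|z|\ge1$. Separating even and odd parts gives
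\[
 \sigma_\pm=\frac12\sum_{l\ge0}\frac{e^{-\lambda}\lambda^l}{l!}\ket l\bra l
 +\frac12\int f_e(x)C(\beta x)\,dx\pm\mu J\pm R,
\]
where
\[
 R=\frac{3\beta^2}{5\pi}\int\big(\sin x-\tfrac12\sin2x\big)G(x)F(\beta x)\,dx .
\]
Since $e^{-\lambda}/2\ge1/6$, subtracting $\frac16\ket0\bra0+\frac\lambda6\ket1\bra1$ from the first two terms leaves a positive operator $\Gamma$. We have $S_\pm\succeq0$ because $\mu^2\le\lambda/36$, and $\tr R=0$ because $\tr\sigma_+=\tr\sigma_-$.

It remains to bound $R$. Expand $\sin x-\frac12\sin2x$ in the exponentials $e^{i\ell x}$ with $\ell=\pm1,\pm2$. The moduli of the coefficients sum to $3/2$. In the term with index $\ell$, shift the contour to imaginary part $y\operatorname{sgn}\ell$, where $y=1/(8\beta^2)$. The vertical sides contribute nothing in the limit, because $F$ is bounded on the strip and $G$ decays quadratically. At the point $\zeta=x+iy\operatorname{sgn}\ell$ we have $|\beta\zeta|\ge1$ and
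\[
 |e^{i\ell\zeta}|\le e^{-y},\qquad
 |G(\zeta)|\le\frac{16e^{y/2}}{x^2+y^2},\qquad
 \|F(\beta\zeta)\|_1\le4e^{2\beta^2y^2}.
\]
Therefore
\[
 \|R\|_1\le\frac{3\beta^2}{5\pi}\cdot\frac32\cdot\frac{64\pi}y\,e^{-y/2+2\beta^2y^2}
 \le461\beta^4e^{-1/(32\beta^2)}\le e^{-1/(32\beta^2)}. \qedhere
\]
\end{proof}

\subsection{The bound on copies alone}

Take $\kappa_0=4\cdot10^5$. We make no attempt to optimize constants. Let $O=\sqrt{B/2}\,(\ket0\bra1+\ket1\bra0)$, and consider the states $\cos\phi\ket0\pm\sin\phi\ket1$ with $\sin2\phi=2/\sqrt\kappa$. Their expectation values are $\pm\sqrt2\,\epsilon$, so a successful protocol distinguishes them with probability $2/3$. Their $N$-fold tensor powers have trace distance
\[
 \sqrt{1-(1-4/\kappa)^N}\le\sqrt{4N/\kappa}.
\]
This must be at least $1/3$, so $N\ge\kappa/36$.

\subsection{The hard instances}

Put $D=d-1$ and choose
\[
 \beta^2=\frac1{64\ln(8d)},\qquad
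 \lambda=\min\{1,10^{-5}\kappa\beta^2\},\qquad
 \eta=\frac{\lambda}{10^3\beta^2(Q+\kappa)},\qquad s=\eta D .
\]
The hypotheses of Lemma~\ref{lem:coh} hold, $\eta\le1/2$, and $\lambda=\Omega(\min\{1,\kappa/\ln d\})$. Define
\[
 \nu=\frac{s\beta^2}\lambda=\frac{D}{10^3(Q+\kappa)},\qquad
 M=\frac{\kappa s\beta^2}{200}=\frac{\kappa\lambda\nu}{200}.
\]
If $\nu<10^4$, then $Q+\kappa>10^{-7}D$, and Eq.~\eqref{eq:lower} follows from $N\ge\kappa/36$. So assume $\nu\ge10^4$. We will show that $N>M/1000$. This gives $N(Q+\kappa)>\kappa\lambda D/(2\cdot10^8)$, which proves Eq.~\eqref{eq:lower}.

Choose a uniform sign $h$. Independently for $j=1,\dots,D$, let $v_j$ be $0$ with probability $1-\eta$ and $\pm1$ with probability $\eta/2$ each. Let the $a_j$ be independent copies of the variable in Lemma~\ref{lem:coh}. Define
\[
 \alpha_0=\sqrt M,\qquad\alpha_j=hv_ja_j,\qquad
 \ket\psi=\frac1{\|\alpha\|}\sum_{j=0}^D\alpha_j\ket j,\qquad
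 O=\sqrt{\frac B{4s}}\sum_{j=1}^Dv_j\big(\ket0\bra j+\ket j\bra0\big).
\]
An entry of $O$ can be computed from at most one symbol $v_j$. With $Z=\sum_jv_j^2\operatorname{Re}a_j$ and $Y=\sum_jv_j^2|a_j|^2$, we have
\[
 \tr(O^2)=\frac B{2s}\sum_jv_j^2,\qquad
 h\bra\psi O\ket\psi=\sqrt{\frac{BM}s}\,\frac Z{M+Y}.
\]
Here $\E Z=s\mu$ and $\Var Z\le\E Y\le1.1s\lambda$. Also $s\ge4\nu$. The inequalities of Chebyshev and Markov give
\[
 \Pr\Big[\sum_jv_j^2>2s\Big]\le\frac1{4\nu},\qquad
 \Pr\Big[Z<\frac{s\mu}2\Big]\le\frac{49}\nu,\qquad
 \Pr[Y>M]\le\frac{220\lambda}{\kappa\beta^2}\le0.0022 .
\]
Thus, with probability at least $0.99$, the observable satisfies $\tr(O^2)\le B$ and
\begin{equation}\label{eq:gap}
 h\bra\psi O\ket\psi\ge\frac\mu4\sqrt{\frac{Bs}M}=\frac3{40}\sqrt{200}\,\epsilon>\epsilon .
\end{equation}

\subsection{A successful protocol would reveal the sign}

Suppose that a successful protocol has $N\le M/1000$. Consider an algorithm that receives the $d$-mode state $\bigotimes_{j=0}^D|\alpha_j)$ and may query the symbols $v_j$. Under the standard identification of Fock space with $\bigoplus_l\operatorname{Sym}^l(\mathbb C^d)$, this state is
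\[
 e^{-\|\alpha\|^2/2}\bigoplus_{l\ge0}\frac{\|\alpha\|^l}{\sqrt{l!}}\ket\psi^{\otimes l}.
\]
Measuring the total photon number produces $l$ copies of $\ket\psi$, where $l$ is Poisson with mean $\|\alpha\|^2\ge M\ge1000$. By Chebyshev's inequality, $l<N$ has probability at most $4/M\le0.004$.

If $l\ge N$, the algorithm runs the protocol on $N$ of the copies, allowing it at most $Q$ queries, and returns the sign of the estimate. By~\eqref{eq:gap}, it finds $h$ with probability at least
\begin{equation}\label{eq:success}
 2/3-0.014>0.65 .
\end{equation}

\subsection{The sign cannot be found}

Mode $0$ is in a fixed state. Given $h$, the other pairs of symbols and modes are independent. The mode is in the vacuum if $v_j=0$, and in the state $\sigma_{hv_j}$ otherwise.

Replace $\sigma_\pm$ by the density operators $\Gamma+S_\pm$. Under either hypothesis, this changes the joint state of all symbols and modes by trace distance at most
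\[
 \tfrac12D\|R\|_1\le\frac{d}{2(8d)^2}\le\frac1{256}.
\]

After the replacement, each site belongs to the component $\Gamma$ with probability $g=\eta\tr\Gamma\le1/2$. The symbol at such a site is a uniform sign, and its mode is in the state $\Gamma/\tr\Gamma$. None of this depends on $h$. Tell the algorithm which sites these are, together with their symbols. This can only help it, and it can then prepare those modes itself.

Conditional on this information, the remaining sites are independent and have the form in Lemma~\ref{lem:qubit}, with
\[
 (u_0,u_1,u)=\frac\eta{1-g}\Big(\frac16,\frac\lambda6,\mu\Big),\qquad
 \chi=\frac{6\eta\mu^2}{(1-g)\lambda}\le\frac{1.08\,\eta\beta^2}\lambda=\frac{1.08}{10^3(Q+\kappa)} .
\]
The lemma bounds the distance between the output distributions by $\sqrt{8Q\chi}<0.1$. Undoing the replacement adds at most $1/128$. Hence every algorithm finds $h$ with probability less than $\frac12+\frac12\big(0.1+\frac1{128}\big)<0.56$.

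This contradicts~\eqref{eq:success}. Therefore $N>M/1000$, and Theorem~\ref{thm:lower} follows. \qed

\end{document}
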